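# A Corruption-Robust Multi-Armed Bandit Model with High-Dimensional Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $K$-armed bandit with $d$ covariates and $s$-sparse linear rewards, under margin, arm optimality and compatibility conditions with known constants. For this model, Wang et al. [2018] give the regret bound $O(s^2(s+\log d)\log T)$. We allow an adversary, who does not see the learner's current random draw, to add bounded perturbations of unknown total size $C$ to the rewards. Our algorithm has expected regret
$$O(s\log^3 s\,\log d\,\log T+s^4\log d+C)$$
when the best arm is almost surely unique. With ties, $s^5$ replaces $s^4$. No minimum signal condition is needed, and the coefficient of $C$ is free of $s$, $d$ and $T$. For binary rewards, $d\gtrsim(s\log T)^2$ and $T\ge(s\log d)^8$, we prove that every guarantee of the form $A+O(C)$ has $A=\Omega(s\log d\log T)$. The coefficient of $\log T$ is therefore optimal among such guarantees up to $\log^3s$. The algorithm is not computationally efficient.

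## 1. Introduction

A platform that personalizes advertisements or treatments records many covariates for each user, although few of them affect the response. Bastani & Bayati [2020] model this task as a bandit with one sparse parameter vector per arm. The MCP-Bandit algorithm of Wang et al. [2018] has a regret bound of order
$$s^2(s+\log d)\log T+s^4\log^2d,$$
where the second term comes from its initial sampling period. The analysis uses a lower bound on the nonzero coefficients.

That guarantee requires every reward to follow the model, whereas real responses can be fraudulent, misrecorded or only approximately linear. This matters especially for logarithmic regret. MCP-Bandit screens arms with $O(\log T)$ forced samples taken at predetermined times, so an adversary who alters only those samples controls the screening.

We strengthen their theorem in three respects.

1. **Corruption.** Logarithmic regret survives an unknown amount $C$ of adversarial corruption, at an additive cost $O(C)$. This cost is not amplified by the sparsity, the dimension or the horizon (Theorem 1).
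2. **Sparsity.** The coefficient of $\log T$ falls from $s^2(s+\log d)$ to $s\log^3s\log d$, without a minimum signal condition. In the absence of ties, the horizon-free term also falls, to $s^4\log d$.
3. **Optimality.** In a wide high-dimensional range, and for binary rewards, any policy with corruption cost $O(C)$ must pay $\Omega(s\log d\log T)$ (Theorem 2).

The main obstacle is that, under compatibility alone, an average corruption $c$ can move a sparse estimator by order $sc$. The resulting decisions can lose much more than $c$ per user. We therefore audit each new decision rule with a few randomized pulls before using it. A covering lemma shows that few parameter vectors are both compatible and consistent with the data already collected, which makes the audit cheap. A rule that doubles or halves the block length lets every audit use a confidence level independent of $T$.

## 2. Literature Review

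Our work is closest to the literature on bandits with covariates under a margin condition. Goldenshluger & Zeevi [2013] obtain logarithmic regret in low dimensions by forced sampling. Bastani & Bayati [2020] obtain $O(s^2\log^2(dT))$ with the Lasso. Wang et al. [2018] improve the dependence on $T$, and Wang et al. [2025] extend their method to generalized linear models. Ariu et al. [2022] and Lee et al. [2025] study a model in which the arms share one parameter.

Under stronger conditions on the covariates, Liu & Song [2025] obtain $O(s\log s\,(\log d+\log T))$, which is smaller than our bound when $C=0$. None of these results allows corruption. Theorem 2 shows that, under our assumptions, a bound additive in $\log d$ and $\log T$ cannot be combined with a corruption cost $O(C)$.

Our corruption model is that of Lykouris et al. [2018]. For ordinary bandits, Gupta et al. [2019] obtain a cost additive in $C$ through a contraction between epochs, an idea that we also use. Zimmert & Seldin [2021] give sharper guarantees in that setting. Corrupted linear bandits are studied by Bogunovic et al. [2021] and He et al. [2022], with bounds polynomial in $d$. Kato & Ito [2024] treat stochastic and adversarial linear contextual bandits together, but under our margin exponent their bound is polynomial in $T$. We are not aware of an earlier logarithmic guarantee for the sparse model with unknown corruption.

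Several of our tools are borrowed:

- The preliminary estimator is the penalized $\ell_1$ recovery of Juditsky & Nemirovski [2011].
- Thresholding and refitting, and the observation that a weak coefficient is harmful only for a limited time, follow Liu & Song [2025].
- The discrepancy in §4.2 is a minimum-distance criterion in the manner of Yatracos [1985]. The covering lemma iterates Maurey's sampling argument [Pisier, 1981].
- The repair step is epoch-greedy learning [Langford & Zhang, 2007] with the fast rate of Tsybakov [2004].
- Testing a model while keeping a fallback appears in Krishnamurthy et al. [2021]. Our moves between block lengths resemble the backtracking of Feige et al. [1994].

## 3. Model Settings

Users arrive at times $t=1,2,\dots$, and there are $K\ge2$ arms. The pairs $(x_t,\varepsilon_t)\in[-1,1]^d\times\mathbb R^K$ are i.i.d., and $x_t$ has an unknown law $P$. Given $x_t$, each $\varepsilon_{t,k}$ is centered and $\sigma$-sub-Gaussian. Arm $k$ has mean reward $\mu_k(x)=x^T\beta_k$, where
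$$\beta_k\in\mathcal B=\{\beta:\|\beta\|_0\le s,\ \|\beta\|_1\le b\},\qquad 1\le s\le d.$$

At time $t$, an adversary sees the entire past and $(x_t,\varepsilon_t)$, and chooses $\xi_t\in[-2b,2b]^K$. The decision-maker sees $x_t$, chooses an arm $a_t$ using fresh private randomness, and observes
$$y_t=\mu_{a_t}(x_t)+\varepsilon_{t,a_t}+\xi_{t,a_t}.$$
Write $\Delta_k=\max_l\mu_l-\mu_k$. The expected cumulative regret and corruption are
$$R_T=\mathbb E\sum_{t\le T}\Delta_{a_t}(x_t),\qquad C=\mathbb E\sum_{t\le T}\|\xi_t\|_\infty .$$

For a vector $\beta$ with support $S$, let $\mathrm{cone}(\beta)=\{v:\|v_{S^c}\|_1\le3\|v_S\|_1\}$.

**Assumption 1 (Margin condition).** For all $u>0$, $P\{0<\Delta_k(x)\le u\text{ for some }k\}\le C_0u$.

**Assumption 2 (Arm optimality).** There is an unknown set $\mathcal K$ of active arms. For $k\in\mathcal K$, the set $U_k=\{\mu_k\ge\max_{l\ne k}\mu_l+h\}$ has probability at least $p$. For $k\notin\mathcal K$, $\Delta_k\ge h$ almost surely.

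**Assumption 3 (Compatibility condition).** For $k\in\mathcal K$, let $S_k$ be the support of $\beta_k$ and $\Gamma_k=\mathbb E[xx^T\mathbf 1_{U_k}]$. Then $\phi^2\|v_{S_k}\|_1^2\le s\,v^T\Gamma_kv$ for all $v\in\mathrm{cone}(\beta_k)$.

All constants are positive, and we take $\phi\le1$. The conditions of Bastani & Bayati [2020] and Wang et al. [2018] imply these after rescaling and adjusting constants. As in those papers, $s$ and the model constants $K,b,\sigma,C_0,h,p,\phi$ may be used for tuning. Neither $T$ nor $C$ is known.

Set $\nu=4$ if the best arm is known to be almost surely unique, and $\nu=5$ otherwise. The regret proof of Wang et al. [2018] applies the margin condition in the form that excludes ties.

A *rule* is a map $\pi$ from covariates to arms, and its *risk* is $r(\pi)=\mathbb E\Delta_{\pi(x)}(x)$. By Assumption 1, every rule satisfies
$$\mathbb E\big[\Delta_{\pi(x)}(x)\,\mathbf 1\{\Delta_{\pi(x)}(x)\le u\}\big]\le C_0u^2.\tag{1}$$

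## 4. The Audit-Bandit Algorithm

Let $Q$ be a sufficiently large number depending only on the model constants. Define
$$\lambda=\log(Qs),\quad L=\log(Qd),\quad \eta=Q^{-3}s^{-2},\quad \delta=(Qs)^{-10},\quad M=Qs\lambda^2L,$$
$$n_0=\lceil Q^9s^{\nu+2}L\rceil,\quad N_0=\eta n_0,\quad \Lambda=32s/\phi^2,\quad \rho=h\min\{p/8,\,1/(2\Lambda)\}.$$
The *scales* are the numbers $\alpha=2b\,2^{-i}\ge1/(2Q^2s)$, and the *radii* are the numbers $u=2^{-i}\ge\eta$, where $i=0,1,\dots$. Let $\alpha_*$ be the smallest scale.

In the analysis, constants hidden in $\lesssim$ and $O(\cdot)$ depend only on the model constants, and **not on $Q$**. There are $O(\lambda)$ scales and radii. For large $Q$, direct substitution gives
$$\begin{gathered}\eta\le\min\{\rho,\,p/8,\,1/(4\Lambda)\},\qquad \eta/\rho\lesssim1/Q,\qquad \max\{\alpha_*^2,\lambda^2\delta\}\le\eta/Q,\\ \max\{M/\alpha_*^2,\ M\lambda,\ s^3\lambda L\}\le N_0\le L/\delta.\end{gathered}\tag{2}$$

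The algorithm maintains an *incumbent* rule $\pi$ and uses three procedures.

### 4.1. The fitting procedure

Fit$(n)$ plays $\pi$ for $n\ge n_0$ rounds. Let $I_k$ be the rounds in which arm $k$ is pulled, and put $G_k=\frac1n\sum_{t\in I_k}x_tx_t^T$. Let $\hat{\mathcal K}=\{k:|I_k|\ge pn/2\}$, replaced by $\{1\}$ if empty. Set
$$\omega=\sigma\sqrt{8L/n},\qquad \tau=16\Lambda\omega .$$
For large $Q$, we have $\omega\le\eta$ and $\tau^2\le\omega/s$. For each $k\in\hat{\mathcal K}$:

1. Compute a minimizer $\hat\beta_k$ of $\|\beta\|_1+2\Lambda\big\|\frac1n\sum_{t\in I_k}x_t(y_t-x_t^T\beta)\big\|_\infty$.
2. Compute a least squares fit $\check\beta_k$ on the rounds $I_k$ and the coordinates $\{j:|\hat\beta_{k,j}|>2\tau\}$.
3. Obtain $f_k(x)$ by clipping $x^T\check\beta_k$ first to $[x^T\hat\beta_k-\tau,\,x^T\hat\beta_k+\tau]$ and then to $[-b,b]$.

Let $F=\max_{k\in\hat{\mathcal K}}f_k$. The *challenger* $\pi'$ chooses an arm attaining this maximum. For $k\notin\hat{\mathcal K}$, set $f_k=F-h$.

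### 4.2. The auditing procedure

Call a matrix $G$ *compatible with $\beta$* if $\|v\|_1^2\le\Lambda v^TGv$ on $\mathrm{cone}(\beta)$. From the fitting data, define
$$\mathrm{disc}_k(\beta)=\sup_{\|v\|_0\le2s}\Big|\frac1n\sum_{t\in I_k}\mathrm{sgn}(x_t^Tv)(y_t-x_t^T\beta)\Big|,\qquad \mathrm{sgn}(0)=1.$$
Put $\mathcal D_{k,1}=\mathcal B$. For a radius $u<1$, let $\mathcal D_{k,u}$ consist of all $\beta\in\mathcal B$ with two properties:

- $\mathrm{disc}_k(\beta)\le u$.
- For some set $I$ of fitting rounds with $|I\setminus I_k|\le un$, the matrix $\frac1n\sum_{t\in I}x_tx_t^T$ is compatible with $\beta$.

**Lemma 1.** *For every arm $k$, radius $u$ and scale $\alpha$, the fitting data determine a finite set $\mathcal W_{k,u,\alpha}\subset\mathbb R^d$ with*
$$\log|\mathcal W_{k,u,\alpha}|\lesssim(1+su/\alpha)\lambda L$$
*and the following property. For every $\beta\in\mathcal D_{k,u}$, some $w\in\mathcal W_{k,u,\alpha}$ satisfies $P\{|x^T(w-\beta)|>\alpha/4\}\le\delta$.*

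Audit$(n)$ lasts $n$ further rounds. Each round independently receives the label $(k,\alpha)$ with probability $M/(n\alpha^2)$, and no label with the remaining probability. By (2), these probabilities sum to at most $2K\eta\le1$. If the label is $(k,\alpha)$ and $F(x_t)-f_k(x_t)\le2\alpha$, we pull arm $k$ and call the round a *probe*. In every other round we play the incumbent.

The *audited pairs* $(k,\iota)$ are $(k,+1)$ for all arms and $(k,-1)$ for $k\in\hat{\mathcal K}$. For each audited pair, radius $u$, scale $\alpha$ and $w\in\mathcal W_{k,u,\alpha}$, define
$$H=\Big\{x:\ F(x)-f_k(x)\le2\alpha,\ \ \tfrac34\alpha\le\iota\,(x^Tw-f_k(x))\le\tfrac94\alpha\Big\},$$
$$Z=\frac{\alpha}{4\sigma^2}\sum_{t\text{ labelled }(k,\alpha)}\mathbf 1_H(x_t)\Big(\iota\,(y_t-f_k(x_t))-\frac\alpha4\Big).\tag{3}$$
The audit raises an *alarm* if some such $Z$ exceeds $\log|\mathcal W_{k,u,\alpha}|+2\lambda^2L$. Otherwise it *passes*.

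### 4.3. The repair procedure

Fix a minimal $\eta$-net of $\mathcal B$ in $\ell_1$. Let $\Pi$ be the set of greedy rules defined by $K$-tuples from this net. Then $\log|\Pi|\lesssim sL$, and $\Pi$ contains a rule of risk at most $2\eta$.

Repair$(n,q)$ lasts $n$ rounds. In each round it explores a uniformly random arm with probability $q$, and otherwise plays the incumbent. It then replaces the incumbent by a maximizer over $\tilde\pi\in\Pi$ of
$$\hat V(\tilde\pi)=\frac K{nq}\sum_{t\text{ exploring}}\mathbf 1\{a_t=\tilde\pi(x_t)\}\,y_t.$$

### 4.4. The algorithm and its regret

> **Audit-Bandit**
>
> *Warm-up.* Start from any incumbent. For $j=\lfloor\log_2(1/\eta)\rfloor,\dots,1,0$, run Repair$(\lceil n_02^{-j(\nu+1)/2}\rceil,\,2^j\eta)$. Set the level $m=0$.
>
> *Blocks.* Repeatedly set $n=2^mn_0$ and run Fit$(n)$, then Audit$(n)$.
> - If the audit passes, make the challenger the incumbent and increase $m$ by one.
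> - If there is an alarm and $m>0$, keep the incumbent and decrease $m$ by one.
> - If there is an alarm and $m=0$, run Repair$(n_0,\eta)$.

**Theorem 1.** *Under Assumptions 1–3, for every adversary as in §3 and every $T\ge1$, Audit-Bandit satisfies*
$$R_T\le C_1\Big(s\log^3(2s)\,\log(2d)\,\log(2T)+s^\nu\log(2d)+C\Big),$$
*where $C_1$ depends only on $K,b,\sigma,C_0,h,p,\phi$.*

The theorem also covers misspecification. Suppose the true mean rewards are $\mu_k(x)+\xi_k(x)$, with $|\xi_k|\le2b$. Then $C=T\,\mathbb E\|\xi(x)\|_\infty$, and regret with respect to the true means is at most $R_T+2C$.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $s\ge6$, $d\ge(s\log T)^2/c_0$ and $T\ge(s\log d)^8$. Consider the instances with rewards in $\{-1,1\}$, no ties, and*
$$K=2,\quad b=\sigma=1,\quad C_0=4,\quad h=\tfrac14,\quad p=\tfrac13,\quad \phi=\tfrac16 .$$
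*Suppose a policy, which may know $T$ and $P$, satisfies $R_T\le A+BC$ on all these instances against all adversaries, where $0\le B\le T^{1/4}$. Then*
$$A\ge c_0\,\frac{s\log d\,\log T}{\log(2+B)}\qquad\text{and}\qquad B\ge\frac12-\frac{4A}T .$$

## 5. Key Steps of the Regret Analysis

In §§5.1–5.3 we condition on the history at the start of a block, and write $r$ for the incumbent's risk. Let $c_1$ and $c_2$ be the averages of $\|\xi_t\|_\infty$ over the fitting and auditing rounds, respectively. Put
$$z=\max_k\Big\|\frac1n\sum_{t\in I_k}\varepsilon_{t,k}x_t\Big\|_\infty .$$

### 5.1. Oracle inequality for corrupted samples

**Lemma 2.** *There is an event $\mathcal E$, determined by the fitting rounds, with $\mathbb P(\mathcal E^c)\le\delta/n$, on which $z\le\eta$ and the following hold.*

*(a) If $r\le hp/8$, then $\hat{\mathcal K}=\mathcal K$. Moreover, $\beta_k\in\mathcal D_{k,u}$ for every $k\in\mathcal K$ and every radius $u\ge\min\{1,\,r/h+c_1+\eta\}$.*

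*(b) If $r\le\rho$, then for every $k\in\mathcal K$, $G_k$ is compatible with $\beta_k$ and*
$$\|\hat\beta_k-\beta_k\|_1\le8\Lambda(z+c_1),\qquad \sup_x|f_k-\mu_k|\le8\Lambda(z+c_1)+\tau .$$

### 5.2. The cost of an audit

Call the fit *accurate* if $\hat{\mathcal K}=\mathcal K$ and $\sup_x|f_k-\mu_k|\le\alpha_*/8$ for all $k\in\mathcal K$. Call the block *irregular* if the fit is inaccurate or there is an alarm.

**Proposition 1.** *We have*
$$\mathbb P(\text{irregular})\le2\delta+r/\rho+O\big(\mathbb E[c_1+c_2]/\eta\big).$$
*The expected regret of the probes is $O(M\lambda+N_0\,\mathbb P(\text{irregular}))$.*

### 5.3. The risk of an accepted challenger

Call a level *exceptional* if, for its value of $\tau$, some $|\beta_{k,j}|$ lies in $[\tau/s^3,3\tau]$. Since $\tau$ is proportional to $2^{-m/2}$, there are $O(s\lambda)$ exceptional levels.

**Proposition 2.** *For every incumbent,*
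$$\mathbb E\big[r(\pi')\mathbf 1\{\text{pass}\}\big]\lesssim\frac rQ+\mathbb E[c_1+c_2]+\frac{sL}n+\frac{s^2L}n\,\mathbf 1\{\text{exceptional level}\}.$$

### 5.4. Bounding the cumulative regret

**Proposition 3.** *Suppose $\eta\le q\le1$ and $nq^{(\nu+1)/2}\ge sL$. Let $c$ be the average corruption during Repair$(n,q)$. Conditionally on the preceding history, the returned rule has expected risk $O(q+\mathbb Ec)$.*

To combine these results, we track the product $nr$. An alarm halves $n$, while a pass doubles $n$ but contracts $r$ by Proposition 2. The product therefore contracts in expectation, apart from terms due to noise and corruption. The appendix gives the full accounting.

## 6. Conclusion

Under the standard assumptions of the sparse bandit model, logarithmic regret is compatible with an additive corruption cost free of $s$, $d$ and $T$. In the range of Theorem 2, the smallest coefficient of $\log T$ in such a guarantee is $s\log d$, up to a factor $\log^3s$.

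Three questions remain open. The audit and the repair search exponentially large sets, and we do not know whether Theorem 1 is attainable in polynomial time. We do not claim that the term $s^\nu\log d$ is optimal. Finally, Theorem 2 uses binary rewards and does not cover the narrower model with Gaussian noise of known variance.

## Appendix

### Proof of Lemma 1

For $u=1$, take a minimal $\alpha/4$-net of $\mathcal B$ in $\ell_1$. It has at most $(d(1+8b/\alpha))^s$ elements, so its log-cardinality is $O(sL)$. For $u<1$ there are three steps.

*Step 1: sampling.* Let $\mathcal V(\varrho,N)$ be the set of averages of $N$ vectors from $\{0,\pm\varrho e_1,\dots,\pm\varrho e_d\}$. Its size is at most $e^{NL}$. Any $v$ with $\|v\|_1\le\varrho$ is the mean of a distribution on these $2d+1$ vectors. Draw $N$ samples from that distribution, and apply Hoeffding's inequality and Fubini's theorem. For every $\theta>0$ and every probability measure $P'$ on the cube, some $w\in\mathcal V(\varrho,N)$ then satisfies
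$$P'\{|x^T(v-w)|>\theta\}\le2\exp\big(-N\theta^2/(2\varrho^2)\big).\tag{4}$$

*Step 2: differences of candidates.* Take $\beta,\beta'\in\mathcal D_{k,u}$ with $\|\beta'\|_1\le\|\beta\|_1$. Then $v=\beta'-\beta$ lies in $\mathrm{cone}(\beta)$. Using this $v$ in both discrepancies gives $\frac1n\sum_{I_k}|x_t^Tv|\le2u$. Let $I$ be the set associated with $\beta$, and put $R=2(1+b)\Lambda u$. Since $|I\setminus I_k|\le un$,
$$\|v\|_1^2\le\frac\Lambda n\sum_{t\in I}(x_t^Tv)^2,\qquad \frac\Lambda n\sum_{t\in I}|x_t^Tv|\le R.\tag{5}$$
As $|x_t^Tv|\le\|v\|_1$, the $\ell_1$ diameter of $\mathcal D_{k,u}$ is at most $R$.

*Step 3: halving the diameter.* Consider a subset of diameter at most $2\varrho\le R$, and fix a point $\beta^0$ in it. For each $\beta$ in the subset, apply (4) to $\beta-\beta^0$. Use the empirical law of the fitting covariates, radius $2\varrho$, and
$$\theta=\varrho^2/(4R),\qquad N=\lceil128(R/\varrho)^2\log(32\Lambda)\rceil.$$
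The approximation error exceeds $\theta$ in at most $n/(16\Lambda)$ rounds.

If two points receive the same approximant, their difference $v$ has $|x_t^Tv|\le2\theta$ outside at most $n/(8\Lambda)$ rounds. In those rounds, $|x_t^Tv|\le2\varrho$. By (5),
$$\|v\|_1^2\le2\theta R+\varrho^2/2=\varrho^2 .$$
Thus the subset splits into at most $e^{NL}$ pieces of diameter at most $\varrho$.

Start from the diameter bound $R$ and halve it until it is at most $\sqrt{R\alpha}$. No halving is needed if $R\le\alpha$. Summing a geometric series shows that the logarithm of the number of pieces is $O((R/\alpha)\lambda L)$.

Choose one point from each piece, and add to it every element of $\mathcal V(\sqrt{R\alpha},\lceil32(R/\alpha)\log(2/\delta)\rceil)$. The resulting set does not depend on $P$. It has the stated size because $R\lesssim su$. The approximation property follows from (4) with $P'=P$ and $\theta=\alpha/4$. □

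### Proof of Lemma 2

Call a round a *gross mistake* if $\Delta_{a_t}(x_t)\ge h$. This has probability at most $r/h$. Let $\mathcal E$ be the event that all of the following hold.

1. For $k\in\mathcal K$, the matrix $\frac1n\sum_tx_tx_t^T\mathbf 1_{U_k}(x_t)$ is entrywise within $\eta$ of $\Gamma_k$, and the frequency of $U_k$ is at least $p-\eta$.
2. The fraction of gross mistakes is at most $r/h+\eta$.
3. $z\le\eta$, and $|\frac1n\sum_{I_k}\mathrm{sgn}(x_t^Tv)\varepsilon_{t,k}|\le\eta$ for all $k$ and all $2s$-sparse $v$.

The incumbent is fixed, so these events concern only i.i.d. uncorrupted variables. Given the covariates, Sauer's lemma bounds the number of sign patterns in item 3 by $(d(n+1))^{2s}$. Hoeffding's inequality and the sub-Gaussian tail bound give
$$\mathbb P(\mathcal E^c)\lesssim(d(n+1))^{2s}\exp\big(-n\eta^2/(2+2\sigma^2)\big).$$
At level $m$, we have $n\eta^2\ge2^mQ^3s^2L$ and $\log n\lesssim L+m$. Hence $\mathbb P(\mathcal E^c)\le\delta/n$ for large $Q$.

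By Assumption 3, $v^T\Gamma_kv\ge2\|v\|_1^2/\Lambda$ on $\mathrm{cone}(\beta_k)$. Any matrix entrywise within $1/\Lambda$ of $\Gamma_k$ is therefore compatible with $\beta_k$. So is any matrix that dominates such a matrix.

(a) Pulling an inactive arm is a gross mistake, as is failing to pull $k$ on $U_k$. The fraction of gross mistakes is at most $p/4$. Thus inactive arms have frequency at most $p/4$, and active arms have frequency at least $p/2$. This proves $\hat{\mathcal K}=\mathcal K$.

For membership in $\mathcal D_{k,u}$, take $I=\{t:x_t\in U_k\}$. Item 1 gives compatibility, item 2 bounds $|I\setminus I_k|$, and item 3 gives $\mathrm{disc}_k(\beta_k)\le c_1+\eta$.

(b) The matrix $G_k$ dominates $\frac1n\sum_{I\cap I_k}x_tx_t^T$, which is entrywise within $2\eta+r/h\le1/\Lambda$ of $\Gamma_k$. Hence $G_k$ is compatible with $\beta_k$. Considering vectors inside and outside the cone separately, we obtain for every $v$
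$$\|v_{S_k}\|_1\le\tfrac14\|v\|_1+\Lambda\|G_kv\|_\infty .$$
For $v=\hat\beta_k-\beta_k$, optimality of $\hat\beta_k$ and the triangle inequality give
$$\|v\|_1-2\|v_{S_k}\|_1+2\Lambda\|G_kv\|_\infty\le4\Lambda(z+c_1).$$
Together these imply $\|v\|_1\le8\Lambda(z+c_1)$. The bound on $f_k$ follows from the clipping. □

### Proof of Proposition 1

Suppose $\mathcal E$ holds, $r\le\rho$ and $c_1\le\eta$. Lemma 2 bounds the prediction error by $32\Lambda\eta$, which is at most $\alpha_*/8$ for large $Q$. Therefore
$$\mathbb P(\text{inaccurate})\le\delta+r/\rho+\mathbb Ec_1/\eta .$$

Now condition on an accurate fit. For an audited pair, write $g=\iota(\mu_k-f_k)$. Then $g\le\alpha_*/8$ almost surely. For an inactive arm, this follows from $\mu_k-F+h\le\max_l\mu_l-F$.

Let $Z^\circ$ be the statistic (3) with the corruption removed from $y_t$. A probe in $H$ contributes to $\exp(Z^\circ)$ a factor whose conditional mean is at most
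$$\exp\Big(\frac{\alpha}{4\sigma^2}\Big(g-\frac\alpha4\Big)+\frac{\alpha^2}{32\sigma^2}\Big)\le1 .$$
By Markov's inequality and a union bound, the probability that some $Z^\circ$ exceeds $\log|\mathcal W_{k,u,\alpha}|+\lambda^2L$ is $O(\lambda^2e^{-\lambda^2L})$. For large $Q$ this is at most $\delta$.

All the differences $|Z-Z^\circ|$ are bounded by the single variable
$$\sum_{k,\alpha}\frac\alpha{4\sigma^2}\sum_{t\text{ labelled }(k,\alpha)}\|\xi_t\|_\infty .$$
The label of round $t$ is independent of $\xi_t$, so this variable has conditional mean $O(M/\alpha_*)\,\mathbb E[c_2\mid\text{fit}]$. Since $M/(\alpha_*\lambda^2L)\le2/\eta$, it exceeds $\lambda^2L$ with conditional probability $O(\mathbb E[c_2\mid\text{fit}]/\eta)$. This proves the first claim.

For the second claim, each label $(k,\alpha)$ occurs $M/\alpha^2$ times in expectation. After an accurate fit, a probe of an active arm has $\Delta_k\le3\alpha$, so the label costs $O(M)$ by (1). An inactive arm is probed only if $\alpha\ge h/2$, so its label also costs $O(M)$. There are $O(\lambda)$ labels. After an inaccurate fit, the expected number of probes is $O(M/\alpha_*^2)=O(N_0)$, and each costs at most $2b$. □

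### Proof of Proposition 2

The event $\mathcal E^c$ contributes at most $2b/n$. We divide $\mathcal E$ according to $u_0=r+c_1$, which is determined before the audit begins.

**Case 1: $u_0\le\eta$.** Here we do not use the audit. Lemma 2, inequality (1) and $s^2c_1\le1$ give
$$r(\pi')\lesssim s^2z^2+s^2c_1^2+\tau^2\lesssim s^2z^2+c_1+\tau^2 .\tag{6}$$
We also have $\mathbb P(z>\theta)\le2Kd\,e^{-n\theta^2/(2\sigma^2)}$. Integrating this tail shows that
$$\mathbb E[z^2\mathbf 1\{z>\omega\}]\lesssim L/(sn).$$
Thus $\{z>\omega\}$ contributes $O(\mathbb Ec_1+sL/n)$, and $\{z\le\omega,\ c_1>\tau^2\}$ contributes $O(\mathbb Ec_1)$.

It remains to treat $\{z\le\omega,\ c_1\le\tau^2\}$. At an exceptional level, (6) gives $O(s^2L/n)$, as required.

Suppose the level is not exceptional. Since $c_1\le\omega/s$, we have $\|\hat\beta_k-\beta_k\|_1\le\tau$ for $k\in\mathcal K$. The selected coordinates are therefore the deterministic set $J=\{j:|\beta_{k,j}|>3\tau\}$. The omitted coefficients satisfy $\|\beta_{k,J^c}\|_1\le\tau/s^2\lesssim\omega/s$.

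Compatibility implies that $G_{k,JJ}$ is invertible and that $|x_J^TG_{k,JJ}^{-1}x'_J|\le\Lambda$ for all $x,x'$ in the cube. The corruption and the omitted coefficients consequently change the least squares prediction by $O(\omega)$. Both clipping intervals contain $\mu_k(x)$, so
$$|f_k(x)-\mu_k(x)|\le\min\{2\tau,\ |\zeta_k(x)|+O(\omega)\},\qquad \zeta_k(x)=x_J^TG_{k,JJ}^{-1}\frac1n\sum_{t\in I_k}x_{t,J}\varepsilon_{t,k}.$$

Fix $x$, and condition on fitting covariates for which $G_k$ is compatible with $\beta_k$. Then $\zeta_k(x)$ is sub-Gaussian with variance proxy at most $\sigma^2\Lambda/n$. Hence $|\zeta_k(x)|>\sqrt\Lambda\,\omega$ has probability at most $2e^{-4L}\le1/s$.

Unless this happens for some $k$, the challenger's loss at $x$ is $O(\sqrt s\,\omega)$. In any case the loss is at most $4\tau$. It can be nonzero only on the fixed set $\{0<\Delta_k\le4\tau\text{ for some }k\}$, which has probability at most $4C_0\tau$. By (1) and Fubini's theorem, the contribution is
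$$O(s\omega^2+\tau^2/s)=O(sL/n).$$

**Case 2: $u_0>\eta$.** Condition on the fit. We proceed in four steps.

*Step 1: localization.* There is a radius $u\lesssim u_0$ such that $\beta_k\in\mathcal D_{k,u}$ for all $k\in\mathcal K\cup\hat{\mathcal K}$. If $r\le hp/8$, this follows from Lemma 2(a). Otherwise take $u=1$.

Also, every audited pair satisfies $g=\iota(\mu_k-f_k)\le\kappa_1su_0$ almost surely, for a constant $\kappa_1=O(1)$. If $r\le\rho$, this follows from Lemma 2(b) and $z,\omega\le\eta<u_0$. Otherwise $su_0\gtrsim1$, and we use $|g|\le4b$, which holds because $h\le2b$.

Call $(k,\iota,\alpha)$ *relevant* if $(k,\iota)$ is audited, $k\in\mathcal K\cup\hat{\mathcal K}$ and $\alpha\le\kappa_1su_0$. For each relevant triple, choose the approximant $w$ of $\beta_k$ from Lemma 1. Let $H$ and $Z$ be the corresponding set and statistic. The *bad set* $\{|x^T(w-\beta_k)|>\alpha/4\}$ has probability at most $\delta$. On $H$ outside the bad set,
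$$\alpha/2\le g\le5\alpha/2.\tag{7}$$

*Step 2: decomposing the risk.* Fix $x$, let $l$ be an optimal arm, and put $k=\pi'(x)$. Then
$$\Delta_k=(\mu_l-F)+(F-\mu_k).$$
Suppose $\Delta_k\ge2\alpha_*$. If the first term is at least $\Delta_k/2$, the pair $(l,+1)$ has $g\ge\max\{\Delta_k/2,\,F-f_l\}$. Otherwise, the pair $(k,-1)$ has $g\ge\Delta_k/2$ and $F-f_k=0$.

In either case, choose a scale with $\alpha\le g\le2\alpha$. The resulting triple is relevant, $\Delta_k\le4\alpha$, and $x$ lies in its set $H$ or its bad set. Applying (1) to the remaining $x$ gives
$$r(\pi')\lesssim\alpha_*^2+\delta+\sum_{\text{relevant}}\alpha P(H).\tag{8}$$

*Step 3: consequences of a pass.* By (7), a probe in $H$ outside the bad set contributes to $\exp(-Z^\circ)$ a factor with conditional mean at most
$$\exp(-\alpha^2/(32\sigma^2))\le1-\kappa_2\alpha^2,$$
where $\kappa_2>0$ depends only on $b$ and $\sigma$. On the bad set, the conditional mean is $O(1)$. Independence across rounds and (2) give
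$$\log\mathbb E[e^{-Z^\circ}\mid\text{fit}]\le-\kappa_2MP(H)+O(\delta M/\alpha^2)\le-\kappa_2MP(H)+O(L).$$
Since $\log(1/\delta)\le10L$, all relevant triples satisfy $Z^\circ\ge\kappa_2MP(H)-O(L)$, except with probability $O(\lambda\delta)$. If this holds and the audit passes, Lemma 1 yields
$$\alpha P(H)\lesssim\frac{su_0\lambda L+\alpha\lambda^2L}M+\frac{\alpha^2}M\sum_{t\text{ labelled }(k,\alpha)}\mathbf 1_H(x_t)\|\xi_t\|_\infty .\tag{9}$$

*Step 4: summation.* There are $O(\lambda)$ relevant triples, and their scales sum to $O(su_0)$. The first terms in (9) therefore sum to $O(su_0\lambda^2L/M)=O(u_0/Q)$.

By independence of the labels, the last term in (9) has conditional mean
$$\frac1n\,\mathbb E\Big[\sum_t\mathbf 1_H(x_t)\|\xi_t\|_\infty\ \Big|\ \text{fit}\Big].$$
Fix a pair $(k,\iota)$. By (7), a point outside all bad sets belongs to $H$ for at most three scales. The union of the bad sets has probability $O(\lambda\delta)$, and $\|\xi_t\|_\infty\le2b$. These conditional means therefore sum to $O(\mathbb E[c_2\mid\text{fit}]+\lambda^2\delta)$.

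Combining this with (8), (2) and $\eta<u_0$, we obtain
$$\mathbb E[r(\pi')\mathbf 1\{\text{pass}\}\mid\text{fit}]\lesssim\alpha_*^2+\lambda^2\delta+\frac{u_0}Q+\mathbb E[c_2\mid\text{fit}]\lesssim\frac{r+c_1}Q+\mathbb E[c_2\mid\text{fit}].$$
Taking expectations and adding Case 1 completes the proof. □

### Proof of Proposition 3

Let $\hat V^\circ$ be $\hat V$ with the corruption removed. Uniformly over rules,
$$|\hat V-\hat V^\circ|\le\tilde c:=\frac K{nq}\sum_{t\text{ exploring}}\|\xi_t\|_\infty,\qquad \mathbb E\tilde c=K\,\mathbb Ec .$$

Fix an optimal rule $\pi^*$, and put $D(\tilde\pi)=P\{\tilde\pi\ne\pi^*\}$. The difference $\hat V^\circ(\pi^*)-\hat V^\circ(\tilde\pi)$ is an average of $n$ i.i.d. variables with mean $r(\tilde\pi)$. For $j\ge2$, their $j$th absolute moments are at most $j!\,D(\tilde\pi)\,(O(1)/q)^{j-1}$.

Set $\theta=sL/(nq)\le q^{(\nu-1)/2}$. By Bernstein's inequality and a union bound, with probability at least $1-\eta$, all $\tilde\pi\in\Pi$ satisfy
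$$\big|\hat V^\circ(\pi^*)-\hat V^\circ(\tilde\pi)-r(\tilde\pi)\big|\lesssim\sqrt{D(\tilde\pi)\theta}+\theta .\tag{10}$$

If $\nu=5$, the right side is $O(q)$. If $\nu=4$, there are no ties, so
$$D(\tilde\pi)\le\inf_{u>0}\{C_0u+r(\tilde\pi)/u\}\lesssim\sqrt{r(\tilde\pi)}.$$
Young's inequality then bounds the deviation in (10) by $r(\tilde\pi)/2+O(\theta^{2/3})$. In both cases the deviation is at most $r(\tilde\pi)/2+O(q)$.

Comparing the returned rule with a member of $\Pi$ of risk at most $2\eta$ shows that its risk is $O(q+\tilde c)$. The failure event adds at most $2b\eta$ to the expectation. □

### Proof of Theorem 1

Set $\xi_t=0$ for $t>T$. Let the warm-up or block in progress at time $T$ finish, including any repair that follows it. This leaves $C$ unchanged and can only increase regret. We divide the rounds into three groups:

1. warm-up rounds;
2. later rounds in which the incumbent is played;
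3. probes, and exploring rounds of later repairs.

*First group.* Every repair satisfies the condition of Proposition 3, because $n_0\eta^{(\nu+1)/2}\ge sL$. In warm-up stage $j$, we have $nq\le2N_02^{-3j/2}$. The first stage has $q\ge1/2$, so its regret is $O(nq)$.

Each later stage is at most 16 times as long as its predecessor. By Proposition 3, the expected regret of its incumbent is $O(nq+n\mathbb Ec)$, where $n,q,c$ refer to the predecessor. Summing over stages, the warm-up costs $O(N_0+C)$. The risk $r_1$ of its output satisfies $n_0\mathbb Er_1\lesssim N_0+C$.

*Second group.* Let $N$ be the number of blocks begun by time $T$. Let $n_i$ and $r_i$ be the length parameter and incumbent risk of block $i$. Define the finite quantities
$$X=\mathbb E\sum_{i\le N}n_ir_i,\qquad Y=\mathbb E\,\#\{i\le N:\text{block }i\text{ is irregular}\}.$$
The event $\{i\le N\}$ is determined before block $i$ starts, so the conditional bounds of §5 can be summed. The second group costs at most $3X$.

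No level above $\log_2T$ is visited. The number of upward moves is at most the highest level reached plus the number of downward moves. It follows that the number of blocks at previously visited levels is at most twice the number of alarms. Hence
$$\mathbb EN\le\log_2(2T)+2Y,\qquad \mathbb E\,\#\{\text{blocks at exceptional levels}\}\lesssim s\lambda+Y.\tag{11}$$

Multiply the first bound of Proposition 1 by $N_0\le\eta n_i$ and sum over blocks:
$$N_0Y\le2\delta N_0\,\mathbb EN+(\eta/\rho)X+O(C).$$
Using (2) and (11), and absorbing $4\delta N_0Y$ on the left, we get
$$N_0Y\lesssim L\log(2T)+X/Q+C.\tag{12}$$

The value of $n_{i+1}r_{i+1}$ depends on the outcome of block $i$:

- After a pass, it equals $2n_i\,r(\pi')$.
- After an alarm at a positive level, it equals $n_ir_i/2$.
- After a repair, its conditional mean is $O(N_0+n_0\mathbb Ec)$, by Proposition 3.

Now $X\le n_0\mathbb Er_1+\mathbb E\sum_{i\le N}n_{i+1}r_{i+1}$. Proposition 2 and (11) therefore give
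$$X\le\big(\tfrac12+O(1/Q)\big)X+O\big(N_0+C+sL\,\mathbb EN+s^2L(s\lambda+Y)+N_0Y\big).$$
By (2), (11) and (12), this becomes
$$X\le\big(\tfrac12+O(1/Q)\big)X+O\big(N_0+C+sL\log(2T)\big).$$
The hidden constants do not depend on $Q$. For large $Q$ we conclude that
$$X+N_0Y\lesssim N_0+C+sL\log(2T).\tag{13}$$

*Third group.* By Proposition 1, the probes cost $O(M\lambda\,\mathbb EN+N_0Y)$. Each repair explores $N_0$ times in expectation and follows an alarm, so these rounds cost $O(N_0Y)$. Since $M\lambda\le N_0$, the group costs $O(M\lambda\log(2T)+N_0Y)$.

Adding the three groups and using (13),
$$R_T\lesssim M\lambda\log(2T)+N_0+C.$$
Finally, $M\lambda=Qs\lambda^3L$ and $N_0\le2Q^6s^\nu L$. Since $Q$ depends only on the model constants, the theorem follows. □

### Proof of Theorem 2

*Step 1: the instances.* Put $q=1/s$ and $D=d-s+1$. Let $x=(\chi,o,\psi)$, where $\chi$ is a uniform sign, $o$ consists of $s-2$ uniform signs, and
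$$\psi_j=\mathbf 1\{\chi=-1\}(V_j-q),\qquad V_j\sim\mathrm{Bernoulli}(q),\quad j=1,\dots,D.$$
All signs and all $V_j$ are independent. Rewards lie in $\{-1,1\}$. Instance $0$ has means
$$\mu_1=\frac\chi8+\frac1{16s}\sum_io_i,\qquad \mu_2=-\frac\chi8+\frac1{16s}\sum_io_i .$$
Instance $j\ge1$ adds $\frac34\psi_j$ to $\mu_1$. In that instance, arm 1 is also optimal on $\{\chi=-1,V_j=1\}$.

All parameter vectors lie in $\mathcal B$ with $b=1$, and the noise is 1-sub-Gaussian. The two means always differ by at least $1/4$, and each arm is optimal with probability at least $1/3$. Thus Assumptions 1 and 2 hold.

For Assumption 3, write $v_\chi$, $v_o$ and $v_j$ for the components of $v$ corresponding to $\chi$, $o$ and $\psi_j$.

- In instance $0$, both arms satisfy $v^T\Gamma_kv\ge\frac12(v_\chi^2+\|v_o\|_2^2)\ge\|v_{S_k}\|_1^2/(2s)$.
- For arm 1 in instance $j$, put $a=(1-q)v_j-v_\chi$. Then $v^T\Gamma_1v\ge\frac12(v_\chi^2+\|v_o\|_2^2+qa^2)$ and $\|v_{S_1}\|_1\le3(|v_\chi|+\|v_o\|_1+|a|)$. By Cauchy–Schwarz, $\|v_{S_1}\|_1^2\le36s\,v^T\Gamma_1v$.
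- For arm 2 in instance $j$, put $a=v_\chi+qv_j$. Then $v^T\Gamma_2v\ge\frac13(a^2+\|v_o\|_2^2)$. On the cone, $q|v_j|\le\frac12\|v_{S_2}\|_1$, so $\|v_{S_2}\|_1\le2(|a|+\|v_o\|_1)$. Hence $\|v_{S_2}\|_1^2\le12s\,v^T\Gamma_2v$.

Thus $\phi=1/6$ is valid.

*Step 2: one time window.* If $A\ge T^{1/4}$, the first claim follows from $s\log d\le T^{1/8}$. Assume therefore that $A<T^{1/4}$. Set
$$N=\lfloor\tfrac s4\log D\rfloor,\qquad \gamma=1+\lceil256(B+1)\rceil .$$
For small $c_0$, $d$ is large, $D\ge d/2$, $N\ge\log D$ and $s(A+N)\le\sqrt T$.

Consider integers $t_0\ge\sqrt T$ and $t_1=\gamma t_0\le T$. Let $I$ be the set of rounds in $(t_0,t_1]$ with $\chi_t=-1$ and $a_t=1$. Let $\mathbb P_0$ be the law of the observations in instance $0$ without corruption. We claim that
$$\mathbb P_0(|I|>N)\ge1/2.\tag{14}$$

In instance $j$, let the adversary act only through time $t_0$. It replaces the reward of arm 1 by a monotonically coupled sign whose mean is that of instance $0$. Its expected cost is $t_0\,\mathbb E|\frac34\psi_j|\le t_0/s$. Call the resulting law $\mathbb P_j$. The likelihood ratio of $\mathbb P_j$ to $\mathbb P_0$ through time $t_1$ is
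$$\ell_j=\prod_{t\in I}(1+\theta_t\psi_{t,j}),\qquad \theta_t=\frac{3y_t}{4(1+y_t\mu_1(x_t))},$$
where $\mu_1$ refers to instance $0$. Since $|\mu_1|\le3/16$, we have $|\theta_t|<1$.

Condition on all $\chi_t$ and $o_t$. Fix a possible set $I$ of size at most $N$ and a possible sequence of rewards on it. As functions of the variables $V_{t,j}$, the products $\ell_1,\dots,\ell_D$ are i.i.d. and nonnegative. They have mean 1 and second moment at most $(1+q)^N\le D^{1/4}$. The Chernoff method, with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, gives
$$\mathbb P\Big\{\frac1D\sum_j\ell_j<\frac12\Big\}\le\exp(-D^{3/4}/8).$$

There are at most $(2T+1)^N$ choices of the set and the rewards. Because $d\ge(s\log T)^2/c_0$, a union bound shows that, for small $c_0$, the average of the $\ell_j$ is at least $1/2$ for *all* choices with probability at least $7/8$. This covers any adaptive selection by the policy.

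A second Chernoff bound shows that, except with probability $De^{-(t_1-t_0)/(16s)}\le De^{-16N}\le1/8$, every $j$ has at least $(t_1-t_0)/(4s)$ rounds in the window with $\chi_t=-1$ and $V_{t,j}=1$. Let $\mathcal G$ be the intersection of these two covariate events. It has probability at least $3/4$.

Suppose (14) fails. Then $\mathcal F=\mathcal G\cap\{|I|\le N\}$ has $\mathbb P_0(\mathcal F)\ge1/4$, and hence $\frac1D\sum_j\mathbb P_j(\mathcal F)\ge1/8$. On $\mathcal F$, the regret in instance $j$ is at least $\frac14\big(\frac{t_1-t_0}{4s}-N\big)$. For some $j$, therefore,
$$R_T\ge\frac1{32}\Big(\frac{t_1-t_0}{4s}-N\Big)\ge\frac{2(B+1)t_0}s-\frac N{32}>A+\frac{Bt_0}s,$$
where the last step uses $t_0\ge s(A+N)$. This contradicts the assumed guarantee and proves (14).

*Step 3: summing the windows.* Since $B\le T^{1/4}$ and $T$ is large, the interval $[\sqrt T,T]$ contains $\Omega(\log T/\log(2+B))$ disjoint windows of the above form. By (14), each contributes at least $N/8$ to the expected regret in uncorrupted instance $0$. That regret is at most $A$, which proves the first claim.

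For the second claim, exchange the arms of instance $0$. Let the adversary couple both rewards back to their original laws in every round, at a cost $C\le T/2$. The policy's observations then have the same law as in instance $0$, while the optimal arm is always reversed. The two expected regrets sum to $T/4$. Hence $T/4\le2A+BT/2$. □

## Reference

Ariu, K., Abe, K., and Proutière, A. Thresholded Lasso bandit. *ICML*, 2022.

Bastani, H. and Bayati, M. Online decision making with high-dimensional covariates. *Operations Research*, 68(1), 2020.

Bogunovic, I., Losalka, A., Krause, A., and Scarlett, J. Stochastic linear bandits robust to adversarial attacks. *AISTATS*, 2021.

Feige, U., Raghavan, P., Peleg, D., and Upfal, E. Computing with noisy information. *SIAM Journal on Computing*, 23(5), 1994.

Goldenshluger, A. and Zeevi, A. A linear response bandit problem. *Stochastic Systems*, 3(1):230–261, 2013.

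Gupta, A., Koren, T., and Talwar, K. Better algorithms for stochastic bandits with adversarial corruptions. *COLT*, 2019.

He, J., Zhou, D., Zhang, T., and Gu, Q. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. *NeurIPS*, 2022.

Juditsky, A. and Nemirovski, A. Accuracy guarantees for $\ell_1$-recovery. *IEEE Transactions on Information Theory*, 57(12), 2011.

Kato, M. and Ito, S. LC-Tsallis-INF: Generalized best-of-both-worlds linear contextual bandits. Preprint, 2024.

Krishnamurthy, S. K., Hadad, V., and Athey, S. Adapting to misspecification in contextual bandits with offline regression oracles. *ICML*, 2021.

Langford, J. and Zhang, T. The epoch-greedy algorithm for multi-armed bandits with side information. *NeurIPS*, 2007.

Lee, H., Hwang, T., and Oh, M. Lasso bandit with compatibility condition on optimal arm. *ICLR*, 2025.

Liu, J. and Song, Y. Minimax rate-optimal algorithms for high-dimensional stochastic linear bandits. arXiv:2505.17400, 2025.

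Lykouris, T., Mirrokni, V., and Paes Leme, R. Stochastic bandits robust to adversarial corruptions. *STOC*, 2018.

Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

Tsybakov, A. B. Optimal aggregation of classifiers in statistical learning. *Annals of Statistics*, 32(1), 2004.

Wang, X., Wei, M. M., and Yao, T. Minimax concave penalized multi-armed bandit model with high-dimensional covariates. *ICML*, 2018.

Wang, X., Wei, M. M., and Yao, T. Online learning and decision making under generalized linear model with high-dimensional data. *Management Science*, 2025.

Yatracos, Y. G. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13(2), 1985.

Zimmert, J. and Seldin, Y. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *Journal of Machine Learning Research*, 22, 2021.
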